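# A Short Proof of the Regret Bound for AdaRem

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive gradient methods give each parameter its own learning rate, and their regret is usually analyzed in a weighted norm that changes at every iteration. Liu et al. (2020) obtain an $O(\sqrt T)$ bound for AdaRem in this way, and most of their work goes into estimating how much the weights vary. We give a proof that needs no such estimate. An AdaRem step satisfies the optimality condition of an ordinary projected gradient step up to a summable error, so the weights can be discarded in the first inequality. What remains is one telescoping sum. The proof uses no auxiliary lemma, covers every feasible set allowed by the original theorem, and implies that theorem with its stated constants. It also gives more: AdaRem obeys the classical regret bound of online gradient descent up to an additive constant.

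## 1 Introduction

Projected gradient descent with learning rate $\eta/\sqrt t$ has regret $O(\sqrt T)$ on convex losses when the domain and the gradients are bounded (Zinkevich, 2003). Many optimizers for neural networks replace this common rate by one rate per parameter. The classical analysis extends easily when each rate decreases over time, but convergence can fail when the rates are allowed to increase (Reddi et al., 2018).

AdaRem, introduced by Liu et al. (2020), lets the rates move in both directions. It raises the rate of a parameter when the gradient and the momentum have the same sign, and lowers it when their signs differ. The original convergence proof has three stages. A lemma on weighted projections gives a one-step inequality. Summation by parts then produces differences of consecutive inverse learning rates. Finally, a second lemma bounds the total size of these differences.

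We show that the differences never have to appear. The optimality condition of the update is linear in the inverse learning rates, so we can replace them there by the scalar $\sqrt t/\eta$, before any distance to the comparator has been introduced. The rest of the argument is Euclidean.

This note makes two contributions:

- We prove Theorem 1 of Liu et al. (2020) in full, without using or reproving either of their lemmas. The adaptive rates enter a single inequality, which concerns a single iteration.
- The same proof removes the decay parameter $\lambda$ from the coefficient of $\sqrt T$, and removes a factor $2d$ from the gradient term.

## 2 Related work

We know of no proof written for AdaRem other than the original one. It follows the analyses of Reddi et al. (2018) and Luo et al. (2019), with a projection lemma of McMahan and Streeter (2010). Recent analyses of other optimizers with non-monotone rates also track changes in the inverse rates (Zhang et al., 2026; Caldas et al., 2026). Three lines of work are closest to ours.

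**AdaBound.** Savarese (2019, Theorem 3) corrects the regret bound of AdaBound, whose rates lie between $\eta_l(t)/\sqrt t$ and $\eta_u(t)/\sqrt t$. His argument uses only these bounds on the rates, and it is the shortest earlier argument we know that adapts to AdaRem. It keeps the weighted projection lemma and the summation by parts, and it requires a uniform upper bound on $t/\eta_l(t)-(t-1)/\eta_u(t-1)$, which must be verified separately.

**Scaled and inexact gradient methods.** Viewing a scaling as a summable perturbation is an established idea in offline optimization. Jin et al. (2016) use it for diagonally scaled gradients with Euclidean projection. Bonettini et al. (2014) prove convergence of subgradient methods whose metrics approach the identity at a summable rate, by deriving a weighted inequality and converting it to a Euclidean one. Our inequality (6) says that the AdaRem iterate is a feasible inexact projection, a notion studied with relative error tolerances by Aguiar et al. (2020), among others. These papers treat a fixed objective, and we use none of their results.

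**Online gradient descent.** The steps after (6) are classical. They are the analysis of Zinkevich (2003), started from the optimality condition as in mirror descent (Beck and Teboulle, 2003) and summed with a potential function, in the style surveyed by Bansal and Gupta (2019). Our contribution is the reduction of AdaRem to these steps.

## 3 Method

We first fix the setting, then explain the idea of the proof, and finally state the result for AdaRem.

### 3.1 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$, $\|\cdot\|_\infty$ for the maximum norm, and $v_{t,i}$ for coordinate $i$ of a vector $v_t$.

The feasible set $\mathcal F\subset\mathbb R^d$ is nonempty, closed, bounded and convex. At iteration $t\ge1$ the learner holds $\theta_t\in\mathcal F$, receives a convex loss $f_t$, and computes $g_t=\nabla f_t(\theta_t)$. Its regret is

$$
R_T=\sum_{t=1}^T f_t(\theta_t)-\min_{u\in\mathcal F}\sum_{t=1}^T f_t(u).
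$$

Given positive learning rates $\eta_{t,i}$, the next iterate is

$$
\theta_{t+1}=\operatorname*{arg\,min}_{x\in\mathcal F}\ \sum_{i=1}^d\frac{(x_i-\theta_{t,i}+\eta_{t,i}\,g_{t,i})^2}{\eta_{t,i}}. \tag{1}
$$

In the notation of Liu et al., this is $\Pi_{\mathcal F,\mathrm{diag}(\eta_t^{-1})}(\theta_t-\eta_t\odot g_t)$. As in their theorem, the weight decay is zero.

### 3.2 Motivation

The usual analysis measures the distance to a comparator $u$ by $\sum_i(\theta_{t,i}-u_i)^2/\eta_{t,i}$. Consecutive iterations use different weights, so these quantities do not cancel when summed. The leftover terms force one to study $\eta_{t,i}^{-1}-\eta_{t-1,i}^{-1}$.

Our key observation concerns the first-order optimality condition of (1). There each inverse rate appears once, multiplied by two coordinate differences of points of $\mathcal F$. Changing an inverse rate by $\delta$ therefore costs at most $|\delta|$ times the squared $\ell_\infty$ diameter. The inverse rates of AdaRem are exponentially close to $\sqrt t/\eta$, so replacing all of them by this value has a finite total cost.

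### 3.3 AdaRem

Fix $\eta,\epsilon>0$ and $\beta,\lambda\in[0,1)$. AdaRem maintains the momentum $m_{t+1}=\beta m_t+(1-\beta)g_t$ and runs (1) with

$$
\eta_{t,i}=\frac{\eta}{\sqrt t}\,\bigl(1+\lambda^t c_{t,i}\bigr),
\qquad
c_{t,i}=\frac{g_{t,i}\,m_{t,i}}{|g_{t,i}|\,\|m_t\|_\infty+\epsilon}\in[-1,1]. \tag{2}
$$

We allow any $\theta_1\in\mathcal F$ and any $m_1\in\mathbb R^d$, so the initialization plays no role.

**Theorem 1.** *Suppose that $\|x-y\|_\infty\le D_\infty$ for all $x,y\in\mathcal F$, and that $\|g_t\|\le G_2$ for $1\le t\le T$. Then the iterates defined by (1) and (2) satisfy*

$$
R_T\le\frac{D_\infty^2d}{\eta}\left[\frac{\sqrt T}{2}+\frac{\lambda}{(1-\lambda)^3}\right]+\frac{G_2^2\eta}{2}\,(2\sqrt T-1). \tag{3}
$$

*In particular, they satisfy the bound of Liu et al. (2020, Theorem 1):*

$$
R_T\le\frac{D_\infty^2d}{\eta(1-\lambda)^3}\Bigl[(5-4\lambda)\sqrt T+2\lambda-1\Bigr]+\frac{D_\infty^2d}{2\eta(1-\lambda)}+G_2^2d\eta\,(2\sqrt T-1). \tag{4}
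$$

Appendix A contains the complete proof. Apart from the term containing $\lambda$, which does not depend on $T$, the right side of (3) is Zinkevich's bound for a set of Euclidean diameter $\sqrt d\,D_\infty$. For $\lambda=0.999$, the coefficient of $D_\infty^2d\sqrt T/\eta$ is about $10^9$ in (4) and $1/2$ in (3). The large factor survives in the additive constant, which we have not tried to optimize.

The table compares the ingredients of the three arguments.

| Ingredient | Liu et al. (2020) | Savarese (2019), adapted | This note |
|---|---|---|---|
| Property of the projection | nonexpansiveness in a weighted norm | nonexpansiveness in a weighted norm | optimality condition only |
| Distance to the comparator | new weights at each iteration | new weights at each iteration | Euclidean |
| Summation | by parts, in each coordinate | by parts, in each coordinate | one scalar telescoping sum |
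| Estimate linking consecutive adaptive rates | total variation lemma | bound on $\frac{t}{\eta_l(t)}-\frac{t-1}{\eta_u(t-1)}$ | none |
| Separate rate bounds for the initial and gradient terms | needed | needed | none |

## 4 Conclusion

AdaRem is online gradient descent with a summable error in its optimality condition. Using this fact at the start of the analysis makes both lemmas of the original proof unnecessary and gives a smaller bound. The only property of the momentum rule that the argument uses is $|c_{t,i}|\le1$.

## References

A. A. Aguiar, O. P. Ferreira and L. F. Prudente. Subgradient method with feasible inexact projections for constrained convex optimization problems. arXiv:2006.08770, 2020.

N. Bansal and A. Gupta. Potential-function proofs for gradient methods. *Theory of Computing*, 15, 2019. arXiv:1712.04581.

A. Beck and M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters*, 31:167–175, 2003.

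S. Bonettini, A. Benfenati and V. Ruggiero. Scaling techniques for $\epsilon$-subgradient projection methods. arXiv:1407.6133, 2014.

F. Caldas, R. Belo and C. Soares. AdamX: Cosine similarity meets gradient descent. arXiv:2609.11867, 2026.

W. Jin, Y. Censor and M. Jiang. Bounded perturbation resilience of projected scaled gradient methods. *Computational Optimization and Applications*, 63, 2016. arXiv:1507.07302.

J. Liu, C. Lin, C. Li, M. Sun, J. Yan, L. Sheng and W. Ouyang. Adaptive gradient method with resilience and momentum. arXiv:2010.11041, 2020.

L. Luo, Y. Xiong, Y. Liu and X. Sun. Adaptive gradient methods with dynamic bound of learning rate. In *ICLR*, 2019.

H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. In *COLT*, 2010.

S. J. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. In *ICLR*, 2018.

P. Savarese. On the convergence of AdaBound and its connection to SGD. arXiv:1908.04457, 2019.

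Y. Zhang, K. Zhao, S. Wu, Y. Wang, J. Wu, L. H. U, S. Drew and X. Niu. Anon: Tunable adaptivity with convergence guarantees. arXiv:2605.02317, 2026.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A Proof of Theorem 1

Since $|c_{t,i}|\le1$, the rates (2) are positive and satisfy

$$
\left|\frac{\eta}{\eta_{t,i}}-\sqrt t\,\right|=\frac{\sqrt t\,\lambda^t|c_{t,i}|}{1+\lambda^tc_{t,i}}\le\frac{t\lambda^t}{1-\lambda}. \tag{5}
$$

Fix $u\in\mathcal F$. Put $B=D_\infty^2d$ and $s_t=B-\|\theta_t-u\|^2\in[0,B]$. At iteration $t$, write $p=\theta_t-\theta_{t+1}$ and $q=\theta_{t+1}-u$. Then $\sum_i|p_iq_i|\le B$ and $\|p\|^2+2\langle p,q\rangle=s_{t+1}-s_t$.

At its minimizer $\theta_{t+1}$, the objective in (1) has partial derivatives $2(g_{t,i}-p_i/\eta_{t,i})$. Its derivative in the direction $-q$, which points toward $u$, is nonnegative because $\mathcal F$ is convex. This and (5) give

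$$
\eta\langle g_t,q\rangle\le\sum_{i=1}^d\frac{\eta}{\eta_{t,i}}\,p_iq_i\le\sqrt t\,\langle p,q\rangle+\frac{B\,t\lambda^t}{1-\lambda}. \tag{6}
$$

Add Young's inequality $\eta\langle g_t,p\rangle\le\frac{\sqrt t}{2}\|p\|^2+\frac{\eta^2G_2^2}{2\sqrt t}$. Since $f_t$ is convex and $p+q=\theta_t-u$, we obtain

$$
\eta\bigl(f_t(\theta_t)-f_t(u)\bigr)\le\eta\langle g_t,p+q\rangle\le\frac{\sqrt t}{2}\,(s_{t+1}-s_t)+\frac{\eta^2G_2^2}{2\sqrt t}+\frac{B\,t\lambda^t}{1-\lambda}. \tag{7}
$$

Now sum over $t=1,\dots,T$. As $s_t\ge0$, the first term on the right is at most $\frac12(\sqrt t\,s_{t+1}-\sqrt{t-1}\,s_t)$, which telescopes to $\frac12\sqrt T\,s_{T+1}\le\frac12B\sqrt T$. For the other two terms, use $\sum_{t\le T}t^{-1/2}\le1+\int_1^Tx^{-1/2}\,dx=2\sqrt T-1$ and $\sum_{t\ge1}t\lambda^t=\lambda/(1-\lambda)^2$. Dividing by $\eta$ and maximizing over $u$ proves (3).

To deduce (4), note that the bracket in (3) is at most $(\sqrt T+\lambda)/(1-\lambda)^3$, and that

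$$
\sqrt T+\lambda\le\sqrt T+\lambda+(1-\lambda)(4\sqrt T-1)=(5-4\lambda)\sqrt T+2\lambda-1 .
$$

So the first term of (3) is at most the first term of (4). The last term of (3) is at most the last term of (4), and the middle term of (4) is nonnegative. $\qquad\blacksquare$
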